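# Sharp Lower Bounds for Sensitivity Approximation with Frozen Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peano-Baker and exponential algorithms of Eriksson, Kramer, Milinanni and Nyquist approximate ODE sensitivities using products, linear solves and exponentials of frozen Jacobians. We determine the best worst-case accuracy of all such algorithms, counting the action of an arbitrary function of a frozen Jacobian on a vector as one operation. We consider a bounded sensitivity vector on a unit time interval, in unrestricted dimension. The state Jacobian is dissipative, the Jacobians have norm at most $L$, and all their time derivatives have norm at most $\beta\le L$. For $m\le 10^{-4}L$ operations, the optimal error is of order $\min\{1,\beta/m\}$ for deterministic algorithms and, in root mean square, of order $\min\{1,\beta/m^{3/2}\}$ for randomized ones. For Hermitian Jacobians, order $\beta^{1/4}$ operations are still necessary. The barriers $1$ and $3/2$ on the stiffness-independent order extend to Magnus and implicit Runge-Kutta methods, even for Jacobians that are affine in time. A block exponential formula, which lies outside these classes, has second order uniformly in $L$.

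**Keywords:** Sensitivity analysis, stiff equations, exponential integrators, lower bounds, randomized algorithms

**MSC Classification:** 65L04, 65L70, 65Y20

## 1 Introduction

Fitting a dynamical model to data usually requires the derivatives of its solution with respect to the parameters. For the system
$$\dot x=f(t,x,p),\qquad x(0)=x_0,$$
the sensitivity $S=\partial x/\partial p$ solves
$$\dot S=A(t)S+B(t),\qquad S(0)=0,\tag{1.1}$$
where $A=\nabla_xf$ and $B=\nabla_pf$ are evaluated along the trajectory. Since (1.1) is linear, one may hope to solve it cheaply once the trajectory is known, however stiff the model is.

Eriksson, Kramer, Milinanni and Nyquist [1] develop this approach. Their Peano-Baker series (PBS) formula has a second order error, with a constant that depends on $\|A\|$ [1, Theorem 6.1]. For stiff problems they give two algorithms. The PBS algorithm with refinement (PBSR) cuts a solver step of length $\Delta t$ into about $10\Delta t\|A\|$ pieces. The exponential (Exp) algorithm freezes $A$ and $B$ and solves the resulting equation exactly. We ask how much better any algorithm built from frozen Jacobians can be.

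Suppose that $A$ is dissipative and $S$ is bounded on $[0,1]$. Let $L$ bound $A$ and $B$, and let $\beta\le L$ bound all their time derivatives. We allow any function of a frozen Jacobian to be applied to a vector at unit cost. For $e^{-L}\le\varepsilon<\min\{10^{-6},\beta\}$, we prove that the worst-case cost of accuracy $\varepsilon$, over all dimensions and in exact arithmetic, is of order
$$\min\{L,\ \beta/\varepsilon\}\ \text{ without randomization},\qquad \min\{L,\ (\beta/\varepsilon)^{2/3}\}\ \text{ with it}.$$
Thus, until the number of operations is comparable to $L$, no deterministic algorithm improves on the first order rate of the Exp algorithm. Choosing at random when to switch from one frozen Jacobian to the next gives the optimal randomized rate.

The rates $m^{-1}$ and $m^{-3/2}$ are those of quadrature for Lipschitz functions [2], and there is a corresponding theory for initial value problems [3, 4]. Those lower bounds hide a perturbation between the sampling points, so they weaken as the smoothness increases. Our hard Jacobians are entire functions of time, determined by three samples. In the other direction, Magnus integrators keep their order for large $\|A\|$ when suitable commutator bounds hold [5]. Our results show that smoothness in time cannot replace such hypotheses.

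The closest earlier result that we know of is due to Kim and García-Pintos [6], building on [7]. They show that no fixed finite product of exponentials of $H_0$ and $\alpha H_1$ reproduces the evolution under $H_0+\alpha H_1$ to first order in $\alpha$ for all Hermitian matrices. They also show that a uniformly random insertion time does so on average, and our switching rule uses the same mechanism. Their barrier concerns deterministic product formulas with fixed coefficients, and is stated as a power of $\alpha$. We obtain sharp rates in the number of operations, for adaptive and randomized algorithms with arbitrary matrix functions.

Our proofs use the resisting oracle [8] and the hidden random matrix method [9, 10]. In those works the oracle only multiplies by a matrix. The main new step is a family of smooth Jacobians for which even an arbitrary matrix function reveals little.

The paper is arranged as follows. Section 2 defines the problems and the admissible algorithms, and Section 3 introduces the hard family. Section 4 describes the algorithms that attain the bounds. The results are stated in Section 5 and proved in Section 6. Section 7 discusses what remains open.

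### 1.1 Motivation

One aim of [1] is to keep the stiffness of (1.1) from dictating the steps of the ODE solver. In the PBSR algorithm it dictates the refinement instead, and the implementation falls back on the exponential formula when more than 100 pieces would be needed [1, Section 8.1]. It is natural to look for a formula between these two, with second order accuracy and a cost that does not grow with $\|A\|$. The expensive operations listed in [1, Section 5.2] are products, solves and exponentials, and our model is designed to contain every way of combining their actions on a sensitivity vector.

When a solver step is rescaled to $[0,1]$, the quantity $L$ corresponds to $\Delta t\|\nabla f\|$, and $\beta$ to $\Delta t^2\|\frac{d}{dt}\nabla f\|$. The case $\beta\asymp L$ arises when a slow input modulates fast rates.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A matrix $A$ is *dissipative* if $A+A^*$ is negative semidefinite. The coordinate vectors are $e_l$, and $\mathbf 1$ is the vector of ones. Projections are orthogonal, and $[X,D]=XD-DX$. The symbol $\asymp$ means equality up to universal constant factors.

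## 2 Problem Formulation

We consider one parameter, so that $S(t)$ and $B(t)$ are vectors in $\mathbb C^{n_x}$. The task is to approximate $S(1)$. For $0<\beta\le L$, let $\mathcal F(L,\beta)$ be the class of problems (1.1), of any dimension $n_x$, that satisfy the following.

**Assumption 1.** The maps $A$ and $B$ are smooth, and for every $t\in[0,1]$:

1. $A(t)$ is dissipative;
2. $\|A(t)\|\le L$ and $\|B(t)\|\le L$;
3. $\|A^{(j)}(t)\|\le\beta$ and $\|B^{(j)}(t)\|\le\beta$ for all $j\ge1$;
4. $\|S(t)\|\le2$.

**Definition 1.** An *operation* is specified by finitely many times $\tau_\nu\in[0,1]$, real weights $c_\nu$, a vector $w$ and two scalar functions $\varphi,\psi$. It returns
$$\varphi(G)w+\psi(G)b,\qquad G=\sum_\nu c_\nu A(\tau_\nu),\quad b=\sum_\nu c_\nu B(\tau_\nu).$$
We call $G$ a *frozen Jacobian*. The functions need only be holomorphic near its eigenvalues.

**Definition 2.** An *algorithm with $m$ operations* knows $n_x$, $L$ and $\beta$, chooses at most $m$ operations adaptively, and outputs a vector $\hat S$. Its choices and its output are arbitrary measurable functions of the preceding answers and, if it is randomized, of a random seed. Its error on a problem is $(\mathbb E\|\hat S-S(1)\|^2)^{1/2}$. We write $\mathrm{err}^{\rm det}(m)$ and $\mathrm{err}^{\rm ran}(m)$ for the infimum, over deterministic and randomized algorithms respectively, of the worst-case error on $\mathcal F(L,\beta)$.

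A step of the Exp algorithm is one operation. A PBS step takes a bounded number of operations, as does a step of a diagonally implicit Runge-Kutta, linear multistep or exponential Runge-Kutta method. Our lower bounds therefore limit the number of steps of these methods, however the matrices are stored. They are not bounds on general dense matrix arithmetic.

We work over $\mathbb C$ for convenience. A complex problem is a real problem of twice the dimension, and a real operation on the real form is an operation on the complex form. The lower bounds thus hold for real problems as well.

All our hard problems have $B(t)=A(t)v$ for a unit vector $v$. They are the sensitivity equations, at $p=0$, of
$$\dot x=A(t)(x+pv),\qquad x(0)=0.$$
The trajectory is identically zero, so neither the ODE solver nor interpolation of the state contributes any error. Moreover,
$$S=u-v,\qquad\text{where }\ \dot u=A(t)u,\quad u(0)=v.\tag{2.1}$$
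Dissipativity gives $\|u\|\le1$. Hence Assumption 1 only has to be checked for $A$.

## 3 Analytical Solutions for Rotating Jacobians

In this section we construct Jacobians whose eigenvalues are known, while their eigenvectors rotate according to a hidden matrix $Z$.

The state space is $(\mathbb C^r\otimes\mathcal X)\oplus\mathcal R$, where $\mathcal X$ and $\mathcal R$ are finite-dimensional Hilbert spaces. We write vectors in the first summand as $(w_0,\dots,w_{r-1})$ with $w_j\in\mathcal X$, and call the indices $j$ *sites*. Let $T$ vanish on $\mathcal R$ and act on the first summand by
$$(Tw)_j=w_{j-1}+w_{j+1},\qquad w_{-1}=w_r=0.$$
Fix $\kappa\in(0,1]$ and a real matrix $\Theta=\operatorname{diag}(\theta_0,\dots,\theta_{r-1})$ with $|\theta_{j+1}-\theta_j|=\kappa$. For an operator $Z=Z^*=Z^{-1}$ on $\mathcal X$, put
$$K=(\Theta\otimes Z)\oplus0 .$$

**Definition 3.** Let $v$ be a unit vector and let $A_0=C+\zeta T$ be dissipative, with $\zeta\in\mathbb C$. Suppose that $v$, $C$ and $\zeta$ do not depend on $Z$, and that $C$ commutes with $K$ for every $Z$. The associated *rotating family* consists of the problems
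$$A(t)=e^{itK}A_0e^{-itK},\qquad B(t)=A(t)v .$$

The norm of $K$ may be large. The Jacobian nevertheless varies only at frequency $\kappa$, because $T$ couples only neighbouring sites.

**Proposition 3.1.** *Consider a rotating family and set $Y(Z)=e^{A_0-iK}v$.*

1. *If $\|A_0\|\le L$ and $2|\zeta|\kappa\le\beta$, the family is contained in $\mathcal F(L,\beta)$.*
2. *The sensitivity is $S(1)=e^{iK}Y(Z)-v$.*
3. *Every algorithm with $m\ge1$ operations yields an approximation $\hat Y$ with $\|\hat Y-Y(Z)\|=\|\hat S-S(1)\|$. It accesses $Z$ only through at most $4mr$ matrix-vector products. These are arranged in $2m+1$ rounds, and the inputs of each round depend only on the seed and on earlier rounds.*

*Proof.* Let $T(t)=e^{itK}Te^{-itK}$, so that $A(t)=C+\zeta T(t)$ and $\|T(t)\|\le2$. The block of $T(t)$ between neighbouring sites $j$ and $j'$ is
$$e^{it(\theta_j-\theta_{j'})Z}=\cos(\kappa t)I\pm i\sin(\kappa t)Z .$$
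Hence, for all real $t$,
$$T(t)=\cos(\kappa t)\,T(0)+\sin(\kappa t)\,T\big(\tfrac{\pi}{2\kappa}\big).\tag{3.1}$$
It follows that $A^{(j)}(t)=\zeta\kappa^jT(t+\frac{j\pi}{2\kappa})$ for $j\ge1$, which proves the first claim. For the second, note that $y=e^{-itK}u$ solves $\dot y=(A_0-iK)y$, and use (2.1).

For the third, consider an operation and write $c=\sum c_\nu$ and $\sum c_\nu e^{i\kappa\tau_\nu}=\varrho e^{i\kappa s}$, with $\varrho$ and $s$ real. By (3.1),
$$G=e^{isK}G_0e^{-isK},\qquad G_0=cC+\zeta\varrho T,$$
and $G_0$ does not depend on $Z$. Since $b=Gv$, the answer to the operation is
$$e^{isK}\big(\varphi(G_0)e^{-isK}w+\psi(G_0)G_0e^{-isK}v\big).$$
Now $e^{isK}=(\cos(s\Theta)\otimes I+i\sin(s\Theta)\otimes Z)\oplus I$, so applying it takes $r$ simultaneous products with $Z$. An operation therefore takes $3r$ products in two rounds. One more round gives $\hat Y=e^{-iK}(\hat S+v)$, and $(3m+1)r\le4mr$. ∎

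**Remark 1.** The eigenvalues and singular values of a frozen Jacobian do not depend on $Z$. The lower bounds obtained from rotating families therefore persist if these are supplied for free. This covers the norms of $A$ and its increments that the PBSR algorithm uses to detect stiffness.

## 4 Algorithms to Approximate $S$ for Stiff Problems

Let $h=1/N$, $t_k=kh$, $A_k=A(t_k)$ and $B_k=B(t_k)$. The exponential formula of [1], applied for a time $\tau$, is
$$\mathcal E_k^\tau(w)=e^{\tau A_k}w+\int_0^\tau e^{sA_k}B_k\,ds .$$
Each of the following algorithms starts from zero.

**Exp algorithm** [1]. Set $\hat S_{k+1}=\mathcal E_k^h(\hat S_k)$. This takes $N$ operations.

**Exp algorithm with random switching.** Draw independent uniform variables $\xi_k\in[0,1]$ and set
$$\hat S_{k+1}=\mathcal E_{k+1}^{(1-\xi_k)h}\big(\mathcal E_k^{\xi_kh}(\hat S_k)\big).\tag{4.1}$$
Consecutive factors with the same index merge, so $\hat S_N$ takes $N+1$ operations. At every instant, the mean of the Jacobian in use is the linear interpolant of $A_k$ and $A_{k+1}$.

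**Averaged Exp algorithm.** Let $\bar S_k$ be the expectation of $\hat S_k$ in (4.1), and put $\mathcal A_k=\begin{pmatrix}A_k&B_k\\0&0\end{pmatrix}$. By independence,
$$\binom{\bar S_{k+1}}{1}=\left(\int_0^1e^{(1-\xi)h\mathcal A_{k+1}}e^{\xi h\mathcal A_k}\,d\xi\right)\binom{\bar S_k}{1}.\tag{4.2}$$
By Van Loan's formula [11], the integral is the upper right block of
$$\exp\begin{pmatrix}h\mathcal A_{k+1}&I\\0&h\mathcal A_k\end{pmatrix}.$$
Formula (4.2) is deterministic and uses the same Jacobians as the PBS formula. It is not an operation in the sense of Definition 1, because it exponentiates a block matrix containing two different Jacobians.

## 5 Error Analysis of the Approximations of $S$

We can now state the main result.

**Theorem 5.1.** *Let $0<\beta\le L$ and $1\le m\le10^{-4}L$. Then*
$$10^{-6}\min\{1,\beta m^{-1}\}\le\mathrm{err}^{\rm det}(m)\le2\min\{1,\beta m^{-1}\},$$
$$10^{-6}\min\{1,\beta m^{-3/2}\}\le\mathrm{err}^{\rm ran}(m)\le30\min\{1,\beta m^{-3/2}\}.$$
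*The lower bounds hold already for skew-Hermitian Jacobians of the form $C_0+C_1\cos\kappa t+C_2\sin\kappa t$ with $0<\kappa\le1$, in dimension polynomial in $m$. The upper bounds hold for all $m\ge1$, as does $\mathrm{err}^{\rm det}(m)\le e^{7L}2^{-m}$.*

**Corollary 5.2.** *Let $e^{-L}\le\varepsilon<\min\{10^{-6},\beta\}$. The least $m\ge1$ with $\mathrm{err}^{\rm det}(m)\le\varepsilon$ is $\asymp\min\{L,\beta/\varepsilon\}$. The least $m\ge1$ with $\mathrm{err}^{\rm ran}(m)\le\varepsilon$ is $\asymp\min\{L,(\beta/\varepsilon)^{2/3}\}$.*

For $\beta=L$ and a fixed small $\varepsilon$, the two costs are of order $L$ and $L^{2/3}$. On this class, the refinement rule of the PBSR algorithm therefore cannot be replaced by a deterministic rule that is sublinear in $\|A\|$, whichever operations are used on the sub-intervals.

The problems behind Theorem 5.1 are oscillatory. The next theorem shows that the cost must also grow for Hermitian Jacobians, that is, for gradient flows of time-dependent convex quadratics.

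**Theorem 5.3.** *Let $0<\beta\le L$ and $1\le m\le\beta^{1/4}/50$. Every deterministic or randomized algorithm with $m$ operations has error at least $1/2$ on some problem in $\mathcal F(L,\beta)$ for which $A(t)$ is Hermitian and negative semidefinite for all $t$.*

For bounded $\beta$ we can allow more operations and use affine Jacobians. An *extended operation of size $d$* is one of the following:

- (a) computing $\varphi(G)w$, where $G$ is a complex linear combination of matrices $A(\tau)$ and of their nested commutators with at most $d$ entries;
- (b) solving a nonsingular linear system with matrix $C_0\otimes I+\sum_{\nu\ge1}C_\nu\otimes A(\tau_\nu)$, where the $C_\nu$ are $d\times d$ matrices;
- (c) evaluating $B(\tau)$.

**Theorem 5.4.** *Let $0<\beta\le1$, $m,d\ge1$ and $L\ge100md$. Consider the problems in $\mathcal F(L,\beta)$ with $A$ and $B$ affine in $t$. An algorithm with $m$ extended operations of size $d$ has worst-case error at least $10^{-3}\beta(md)^{-1}$ if it is deterministic, and at least $10^{-3}\beta(md)^{-3/2}$ if it is randomized.*

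A step of a fixed Magnus, commutator-free or implicit Runge-Kutta method takes a bounded number of extended operations of bounded size. None of these methods therefore has order above one with a constant independent of $L$ and $n_x$. The last part of the following proposition shows that (4.2) does.

**Proposition 5.5.** *Under Assumption 1, the error at $t=1$ is at most*

1. *$\frac32\beta h$ for the Exp algorithm;*
2. *$3\beta h^{3/2}+\frac38\beta h^2+6\beta^2h^3$ for the Exp algorithm with random switching;*
3. *$\frac38\beta h^2+3\beta^2h^3$ for the averaged Exp algorithm.*

## 6 Proof of the Error Estimates

### 6.1 The upper bounds

*Proof of Proposition 5.5.* The first two algorithms solve (1.1) exactly for piecewise constant coefficients $\tilde A$ and $\tilde B$. Let $\Phi$ and $\tilde\Phi$ be the state-transition matrices of $A$ and $\tilde A$. Both are contractions forward in time. Put $\tilde\Phi_k=\tilde\Phi(t_{k+1};t_k)$ and $\delta=(\tilde A-A)S+\tilde B-B$. The errors $E_k=\hat S_k-S(t_k)$ satisfy
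$$E_{k+1}=\tilde\Phi_kE_k+\ell_k,\qquad\ell_k=\int_{t_k}^{t_{k+1}}\tilde\Phi(t_{k+1};s)\delta(s)\,ds.\tag{6.1}$$
For the Exp algorithm, $\|\delta(s)\|\le3\beta(s-t_k)$, which gives the first claim.

With random switching, $\|\delta(s)\|\le3\beta h$, so $\|\ell_k\|\le\sigma:=3\beta h^2$. The error bound for linear interpolation gives $\|\mathbb E\delta(s)\|\le\frac38\beta h^2$. By variation of constants, $\|\tilde\Phi-\Phi\|\le\beta h^2$ within a step. Replacing each factor $\tilde\Phi$ by the deterministic $\Phi$, we obtain
$$\|\mathbb E\ell_k\|\le\tfrac38\beta h^3+3\beta^2h^4,\qquad\|\mathbb E\tilde\Phi_k^*\ell_k\|\le\mu:=\tfrac38\beta h^3+6\beta^2h^4 .$$
The pair $(\tilde\Phi_k,\ell_k)$ depends only on $\xi_k$, so it is independent of $E_k$. Taking expectations in (6.1) and summing over $k$ gives the third claim.

Finally, let $\epsilon_k^2=\mathbb E\|E_k\|^2$. Squaring (6.1) gives $\epsilon_{k+1}^2\le\epsilon_k^2+2\mu\epsilon_k+\sigma^2$. By induction, $\epsilon_k\le k\mu+\sqrt k\,\sigma$. The case $k=N$ is the second claim. ∎

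**Lemma 6.1.** *For all $m\ge1$, $\mathrm{err}^{\rm det}(m)\le e^{7L}2^{-m}$.*

*Proof.* By Assumption 1, $A$ and $B$ extend to entire functions bounded by $Le^{|z|}$. Gronwall's inequality along rays gives $\|S(z)\|\le e^{7L}$ for $|z|\le2$. Let $P_j(t)=\sum_{\nu\le j}s_\nu t^\nu$ be the Taylor polynomials of $S$. Cauchy's estimate gives $\|S(1)-P_m(1)\|\le e^{7L}2^{-m}$.

It suffices to show that $j$ operations determine $s_1,\dots,s_j$ to any prescribed accuracy, uniformly over the class. This is trivial for $j=0$. For the induction step, observe that
$$A(\tau)P_j(\tau)+B(\tau)-P_j'(\tau)=(j+1)s_{j+1}\tau^j+\mathcal O(\tau^{j+1}),$$
with a constant that depends only on $L$ and $j$. The left-hand side takes one operation. Choose first $\tau$ small enough, and then the errors in $s_1,\dots,s_j$ small enough. ∎

This procedure relies on exact arithmetic. Its only role is to show that the lower bounds cannot extend beyond $m\asymp L$.

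### 6.2 The deterministic lower bound

**Lemma 6.2.** *If $1\le m\le10^{-4}L$, then $\mathrm{err}^{\rm det}(m)\ge\frac18\min\{\frac14,\frac{\beta}{128\pi m}\}$.*

*Proof.* Set $n=16m$, $\gamma=4\pi n$ and $\lambda_l=2\pi(n+l)$ for $l=1,\dots,n$, so that $\gamma/2<\lambda_l\le\gamma$. We use the rotating family with $r=2$, $\mathcal X=\mathbb C^n$, $\mathcal R=0$ and
$$\Theta=\operatorname{diag}(0,\kappa),\qquad\kappa=\min\Big\{\frac14,\frac\beta{2\gamma}\Big\},$$
$$A_0=iH,\qquad H=\begin{pmatrix}D&\gamma I\\\gamma I&0\end{pmatrix},\qquad D=\operatorname{diag}(\lambda_l-\gamma^2/\lambda_l).$$
Here $\zeta=i\gamma$, and $C$ is supported on site $0$, where $K$ vanishes. The eigenvalues of $H$ are $\lambda_l$ and $-\gamma^2/\lambda_l$, so $\|A_0\|\le2\gamma\le L$. By Proposition 3.1, the family lies in $\mathcal F(L,\beta)$.

A unit eigenvector for $\lambda_l$ is $x_l\otimes e_l$, where $x_l=(\lambda_l,\gamma)/\sqrt{\lambda_l^2+\gamma^2}$. Its squared norm on site $1$ is $\omega_l=\gamma^2/(\lambda_l^2+\gamma^2)\ge\frac12$. Take $v=n^{-1/2}\sum_lx_l\otimes e_l$, so that $e^{iH}v=v$. Two applications of variation of constants give
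$$\langle v,Y(Z)\rangle=1-i\int_0^1\langle e^{isH}v,Ke^{isH}v\rangle\,ds+R,\qquad|R|\le\kappa^2/2 .$$
The $\lambda_l$ are distinct multiples of $2\pi$, so the integral equals $\frac\kappa n\sum_l\omega_lZ_{ll}$.

Run the procedure of Proposition 3.1 with $Z=I$. It applies $Z$ to at most $8m=n/2$ vectors. Let $P$ project onto their orthogonal complement. Then $Z=I-2P$ gives the same answers, and hence the same $\hat Y$. On the other hand,
$$\|Y(I)-Y(I-2P)\|\ge\frac{2\kappa}n\sum_l\omega_lP_{ll}-\kappa^2\ge\frac\kappa2-\kappa^2\ge\frac\kappa4 .$$
The error is therefore at least $\kappa/8$ on one of the two problems. ∎

### 6.3 The randomized lower bound

The preceding proof treats $K$ as a small perturbation. To reach $m\asymp\beta^{2/3}$ against randomized algorithms, we need $\|K\|$ as large as $\sqrt m$. We will couple many short rings of sites to long rings, in such a way that only a small amplitude is transferred, but the transferred part depends on every entry of a hidden unitary matrix.

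We first record what products with a random unitary matrix reveal. The statement is standard; see [10, Theorem 3.1] for the real, one-sided version.

**Lemma 6.3.** *Let $V$ be Haar distributed on the unitary group of $\mathbb C^n$. Suppose that a deterministic procedure adaptively computes at most $q$ products with $V$ or $V^*$. Let $W$ be the span of the inputs to $V$ and the outputs of $V^*$. Then $\dim W\le q$, and the answers determine $W$ and $V|_W$. Conditionally on the answers, $V|_{W^\perp}$ is uniformly distributed over the isometries from $W^\perp$ onto $(VW)^\perp$.*

*Proof.* We use induction on the number of products. A new product with $V$ reveals the value of $V|_{W^\perp}$ on at most one unit vector, and this vector is determined by the earlier answers. Given that value, the restriction to its orthogonal complement is uniform, by invariance under the unitary maps that fix the vector. For a product with $V^*$, apply the same argument to the inverse isometry, which is also uniform. ∎

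We now define the family. Let $1\le m\le10^{-4}L$ and set
$$\theta=\min\Big\{\sqrt m,\frac{\beta}{10^4m}\Big\},\qquad\rho=\lceil\theta\rceil,\qquad\kappa=\theta/\rho,\qquad r=2\rho+1,$$
$$n=16mr,\qquad M=3n,\qquad\gamma=16M,\qquad\theta_j=\kappa\min\{j,2\rho-j\}.$$
Then $\sum_j\theta_j=\kappa\rho^2$. The transferred amplitude will be close to $g=\kappa\rho^2/\sqrt{rM}$. Since $2\rho<r\le3\rho$,
$$\frac{\theta}{21\sqrt m}\le g\le\frac1{13},\qquad\sum_j\theta_j^2\le\kappa^2\rho^3\le4g^2M.\tag{6.2}$$

For $|\omega|=1$, let $R_{d,\omega}$ be the operator on $\mathbb C^d$ given by
$$(R_{d,\omega}w)_j=\gamma(w_{j-1}+w_{j+1}),\qquad w_{j+d}=\omega w_j .$$
It is Hermitian and has norm at most $2\gamma$. If $z^d=\omega$, then $(z^j)_j$ is an eigenvector with eigenvalue $\gamma(z+\bar z)$.

Index the coordinates of $\mathbb C^n$ by $l=M/12,\dots,5M/12-1$, and put $z_l=\exp(2\pi i(l+\frac14)/M)$. Then $z_l^M=i$ and $\operatorname{Im}z_l\ge\frac12$. On the space $(\mathbb C^r\otimes\mathbb C^n)\oplus(\mathbb C^M\otimes\mathbb C^n)$, define
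$$A_0=iH,\qquad H=\Big(\sum_lR_{r,z_l^r}\otimes e_le_l^*\Big)\oplus\big(R_{M,i}\otimes I\big).$$
The unit vectors
$$x_l=r^{-1/2}(z_l^j)_{0\le j<r},\qquad y_l=M^{-1/2}(z_l^j)_{0\le j<M}$$
are eigenvectors of $R_{r,z_l^r}$ and $R_{M,i}$ respectively, with the same eigenvalue $\lambda_l=\gamma(z_l+\bar z_l)$. The $y_l$ are orthonormal.

The sites $0,\dots,r-1$ of the two summands together form $\mathbb C^r\otimes\mathcal X$, with $\mathcal X=\mathbb C^n\oplus\mathbb C^n$. The remaining sites of the second summand form $\mathcal R$. For a unitary matrix $V$, take
$$Z=\begin{pmatrix}0&V^*\\V&0\end{pmatrix},\qquad v=\Big(n^{-1/2}\sum_lx_l\otimes e_l\Big)\oplus0 .$$
The operator $H-\gamma T$ involves only the sites $0$ and $r-1$ and the space $\mathcal R$, and $K$ vanishes on all of these. We therefore have a rotating family with $\zeta=i\gamma$. It lies in $\mathcal F(L,\beta)$, because
$$2\gamma\le4608\,m(\theta+1)\le L,\qquad2\gamma\kappa\le4608\,m\theta\le\beta .$$

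To solve this family approximately we need a pointwise bound for a resonant equation on the long ring.

**Lemma 6.4.** *Let $z^M=i$ and $\operatorname{Im}z\ge\frac12$. Let $\eta$ be an $M$-periodic sequence whose sum over a period is zero, and put $\|\eta\|_1=\sum_{j=0}^{M-1}|\eta_j|$. There is an $M$-periodic sequence $\chi$ with*
$$z\chi_{j+1}-(z+\bar z)\chi_j+\bar z\chi_{j-1}=\eta_j,\qquad\max_j|\chi_j|\le\|\eta\|_1.$$

*Proof.* Define the periodic sequences
$$\chi'_j=\sum_{\nu=0}^{j-1}\eta_\nu,\qquad\chi''_j=-\frac12\sum_{\nu=0}^{M-1}z^{2\nu}\eta_{j+\nu}.$$
Both are bounded by $\|\eta\|_1/2$, the first because $\eta$ has sum zero. We have $\chi'_{j+1}-\chi'_j=\eta_j$ and, since $z^{2M}=-1$, also $z^2\chi''_{j+1}-\chi''_j=\eta_j$. The difference operator in the statement therefore maps $\chi'$ to $z\eta_j-\bar z\eta_{j-1}$, and $\chi''$ to $\bar z\eta_j-\bar z\eta_{j-1}$. Take $\chi=(\chi'-\chi'')/(z-\bar z)$ and use $|z-\bar z|\ge1$. ∎

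**Lemma 6.5.** *For an $n\times n$ matrix $X$, let $\Psi(X)=-in^{-1/2}\sum_le^{i\lambda_l}y_l\otimes Xe_l$. The component of $Y(Z)$ in $\mathbb C^M\otimes\mathbb C^n$ is within distance $0.35g$ of $g\Psi(V)$.*

*Proof.* For each $l$, the vectors $(u_1\otimes e_l)\oplus(u_2\otimes Ve_l)$ form a subspace that is invariant under $H$ and $K$. These subspaces are mutually orthogonal. On the $l$-th one, the equation $\dot y=i(H-K)y$ becomes
$$\dot u_1=iR_{r,z_l^r}u_1-i\Theta u_2,\qquad\dot u_2=iR_{M,i}u_2-i\Theta u_1.\tag{6.3}$$
Here $\Theta$ acts between $\mathbb C^r$ and $\mathbb C^M$ by restriction or by extension with zeros. It suffices to show that the solution with initial value $(x_l,0)$ satisfies
$$\|u_2(1)+ige^{i\lambda_l}y_l\|\le0.35g.\tag{6.4}$$

Put $\theta_j=0$ for $r\le j<M$, and $\eta_j=\theta_j/\sqrt r-g/\sqrt M$. By the definition of $g$, this sequence has sum zero and $\|\eta\|_1\le2g\sqrt M$. Take $\chi$ from Lemma 6.4 with $z=z_l$, and set $w_j=z_l^j\chi_j/\gamma$. Then
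$$(R_{M,i}-\lambda_l)w=\Theta x_l-gy_l,\qquad\max_j|w_j|\le\frac g{8\sqrt M},\qquad\|w\|\le\frac g8 .$$

Consider the pair
$$\tilde u_1(s)=e^{i\lambda_ls}x_l,\qquad\tilde u_2(s)=e^{i\lambda_ls}(w-igs\,y_l).$$
It satisfies the second equation of (6.3) exactly, and the first with residual $i\Theta\tilde u_2(s)$. Every entry of $\tilde u_2(s)$ has modulus at most $g(s+\frac18)/\sqrt M$. By (6.2), the residual therefore has norm at most $2g^2(s+\frac18)$.

The evolution (6.3) is unitary and the initial error is $\|w\|$. Hence $\|u_2(1)-\tilde u_2(1)\|\le\|w\|+\frac54g^2$. The left-hand side of (6.4) is then at most
$$2\|w\|+\tfrac54g^2\le\big(\tfrac14+\tfrac5{52}\big)g<0.35g.\qquad∎$$

**Lemma 6.6.** *If $1\le m\le10^{-4}L$, then $\mathrm{err}^{\rm ran}(m)\ge\frac1{63}\min\{1,10^{-4}\beta m^{-3/2}\}$.*

*Proof.* Let $V$ be Haar distributed and independent of the seed, and condition on the seed. By Proposition 3.1, $\hat Y$ is computed from at most $8mr=n/2$ products with $V$ or $V^*$. Let $P$ project onto the space $W^\perp$ of Lemma 6.3. Given the answers, $V(I-P)$ is known, $VP$ has mean zero, and $\|VP\|_F^2\ge n/2$.

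The map $\Psi$ is linear, and $\|\Psi(X)\|^2=\|X\|_F^2/n$ because the $y_l$ are orthonormal. Every function of the answers therefore has mean square distance at least $g^2/2$ from $g\Psi(V)$. Lemma 6.5 and Minkowski's inequality give
$$\big(\mathbb E\|\hat Y-Y(Z)\|^2\big)^{1/2}\ge(2^{-1/2}-0.35)g>g/3,$$
where the expectation is over both $V$ and the seed. Hence the error is at least $g/3$ for some fixed $V$. Now use (6.2). ∎

*Proof of Theorem 5.1.* The lower bounds follow from Lemmas 6.2 and 6.6. The Jacobians used there are skew-Hermitian, have the stated form by (3.1), and have dimension $\mathcal O(m^3)$.

The zero output has error at most $2$. Together with Proposition 5.5, this gives the deterministic upper bound, and the randomized one for $m=1$. For $m\ge2$, take $N=m-1\ge m/2$. If $\beta h^{3/2}\le1$, random switching has error at most $10\beta h^{3/2}\le30\beta m^{-3/2}$. Otherwise the zero output satisfies the same bound. The last assertion is Lemma 6.1. ∎

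*Proof of Corollary 5.2.* Suppose that $\mathrm{err}^{\rm det}(m)\le\varepsilon<10^{-6}$. By Theorem 5.1, either $m>10^{-4}L$ or $m\ge10^{-6}\beta/\varepsilon$. Conversely, each of $m=\lceil2\beta/\varepsilon\rceil$ and $m=\lceil12L\rceil$ suffices. The hypotheses give $\beta/\varepsilon>1$ and $L>1$, so rounding only changes the constants. The randomized case is the same, with $m^{3/2}$ in place of $m$ in the terms involving $\beta$. ∎

### 6.4 Hermitian Jacobians

Strong damping confines the solution to the kernel of $A_0$, where it follows the compression of $K$. This is the Zeno mechanism studied in [12]. We arrange, by Szegedy's construction [13], that the compression is the perfect transfer chain used in the no-fast-forwarding theorem of [14].

*Proof of Theorem 5.3.* Set
$$d=2m+2,\qquad r=4d+1,\qquad q=8mr,\qquad n=(4d+1)q,$$
$$\gamma=8r^4,\qquad\kappa=\pi/4,\qquad\theta_j=\kappa j .$$
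Let $V_1,\dots,V_d$ be independent Haar unitary matrices on $\mathbb C^n$. Take $\mathcal R=0$ and
$$\mathcal X=\bigoplus_{a=1}^d(\mathbb C^n\oplus\mathbb C^n),\qquad Z=\bigoplus_{a=1}^d\begin{pmatrix}0&V_a^*\\V_a&0\end{pmatrix}.$$
Define an isometry $\iota:(\mathbb C^n)^{d+1}\to\mathcal X$ by
$$\iota(b_0,\dots,b_d)_a=\Big(\sqrt{\tfrac{d-a+1}d}\,b_{a-1},\ \sqrt{\tfrac ad}\,b_a\Big),$$
and put $\Pi=\iota\iota^*$. Let $A_0$ be the Hermitian matrix with
$$\langle w,A_0w\rangle=-\gamma\Big(\|(I-\Pi)w_0\|^2+\sum_{j=0}^{r-2}\|w_{j+1}-w_j\|^2\Big).\tag{6.5}$$
Fix a unit vector $x_0\in\mathbb C^n$, and put $v=r^{-1/2}\mathbf 1\otimes\iota(x_0,0,\dots,0)$ and $x_a=V_ax_{a-1}$.

The matrix $C=A_0-\gamma T$ is diagonal in the sites. It is scalar on every site except site $0$, where $K$ vanishes. We thus have a rotating family with $\zeta=\gamma$. Since $r\le17m$, both $\|A_0\|$ and $2\gamma\kappa$ are at most $5\gamma\le(50m)^4\le\beta$. So the family lies in $\mathcal F(L,\beta)$.

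*Confinement to the kernel.* Let $\Pi_0$ project onto $\ker A_0=\mathbf 1\otimes\operatorname{ran}\Pi$. Each $w_j-\Pi w_0$ is a sum of at most $r$ of the vectors appearing in (6.5). By the Cauchy-Schwarz inequality,
$$\|(I-\Pi_0)w\|^2\le\sum_j\|w_j-\Pi w_0\|^2\le-\frac{r^2}\gamma\langle w,A_0w\rangle .$$
For $y(s)=e^{s(A_0-iK)}v$ we have $\frac d{ds}\|y\|^2=2\langle y,A_0y\rangle$. It follows that $\int_0^1\|(I-\Pi_0)y\|^2ds\le r^2/(2\gamma)$. Moreover $\frac d{ds}\Pi_0y=-i\Pi_0Ky$ and $\|K\|\le r$. Variation of constants gives
$$\|\Pi_0Y(Z)-e^{-i\Pi_0K\Pi_0}v\|\le\frac{r^2}{\sqrt{2\gamma}}=\frac14.\tag{6.6}$$

*Motion in the kernel.* The mean of the $\theta_j$ is $\pi d/2$. When the kernel is identified with $(\mathbb C^n)^{d+1}$, the compression $\Pi_0K\Pi_0$ is therefore $\frac{\pi d}2\iota^*Z\iota$. On the span of the vectors $e_a\otimes x_a$, this equals $\frac\pi2J$, where $J$ is tridiagonal with zero diagonal and
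$$J_{a,a-1}=J_{a-1,a}=\sqrt{a(d-a+1)}.$$
The matrix $J$ is the restriction to symmetric tensors of $\sigma_1+\dots+\sigma_d$, where $\sigma_a$ exchanges the two basis vectors in the $a$-th factor of $(\mathbb C^2)^{\otimes d}$. Since $e^{-i\pi\sigma_a/2}=-i\sigma_a$, we get $e^{-i\pi J/2}e_0=(-i)^de_d$. Hence
$$e^{-i\Pi_0K\Pi_0}v=(-i)^dr^{-1/2}\,\mathbf 1\otimes\iota(0,\dots,0,x_d).\tag{6.7}$$

*The vector $x_d$ stays hidden.* The procedure of Proposition 3.1 has $d-1$ rounds. For each $a$, it uses at most $q$ products with $V_a$ or $V_a^*$. Let $Q_a$ project onto the space $W$ of Lemma 6.3 for $V_a$ after $a-1$ rounds. Put $\alpha_a=\|Q_ax_{a-1}\|$, so that $\alpha_1=0$.

Condition on the seed, on all $V_b$ with $b\ne a$, and on the answers in the first $a-1$ rounds. This determines $x_{a-1}$ and $Q_a$. By Lemma 6.3, $x_a$ is then a known vector of norm $\alpha_a$ plus a random vector. The latter is uniform on a sphere of radius $(1-\alpha_a^2)^{1/2}$ in a space of dimension at least $n-q$.

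If $a<d$, the conditioning also determines the inputs of round $a$, and hence $Q_{a+1}$, which has rank at most $q$. Therefore
$$\mathbb E\alpha_{a+1}^2\le\mathbb E\alpha_a^2+\frac q{n-q}=\mathbb E\alpha_a^2+\frac1{4d},$$
and so $\mathbb E\alpha_d^2\le\frac14$. If $a=d$, the conditioning determines $\hat Y$, while $x_d$ has conditional variance $1-\alpha_d^2$. By (6.6) and (6.7),
$$\big(\mathbb E\|\hat Y-Y(Z)\|^2\big)^{1/2}\ge\sqrt{3/4}-1/4>1/2 .$$
Some fixed choice of $V_1,\dots,V_d$ therefore gives error at least $1/2$. ∎

### 6.5 Affine Jacobians

*Proof of Theorem 5.4.* Set $n=9md$, $\theta=\beta/(2\pi n)$, $D=\operatorname{diag}(-1+2\pi il)_{l=1}^n$ and $v_1=n^{-1/2}\mathbf 1$. For a hidden matrix $X$ with $\|X\|\le\theta$, take
$$A(t)=\begin{pmatrix}D&0\\t[X,D]&D\end{pmatrix},\qquad v=\binom{v_1}0,\qquad B(t)=A(t)v .$$
The matrix $D$ is within $\pi n$ of a multiple of $I$, so $\|[X,D]\|\le\beta\le1$. Hence $A(t)$ is dissipative and $\|A(t)\|\le2\pi n+2\le L$. The problem therefore lies in $\mathcal F(L,\beta)$.

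The second component of the solution $u$ in (2.1) is
$$u_2(t)=tXe^{tD}v_1-\int_0^te^{(t-s)D}Xe^{sD}v_1\,ds .$$
In particular $u_2(1)=e^{-1}(Xv_1-\operatorname{diag}(X)v_1)$. With one more product with $X$, an approximation of $S(1)$ with error $\epsilon$ thus gives an approximation of $\operatorname{diag}(X)v_1$ with error at most $3\epsilon$.

We claim that an extended operation can be simulated with $2d$ products with $X$. This is clear for (c). In (b), the system is block lower triangular. Its diagonal blocks do not depend on $X$, and its off-diagonal block is $(\sum_{\nu\ge1}\tau_\nu C_\nu)\otimes[X,D]$, which takes $2d$ products to apply. In (a), the matrix has the form
$$G=\begin{pmatrix}cD&0\\ [X',D]&cD\end{pmatrix},$$
where $c$ is known and $X'$ is a known combination of $X$ and its first $d-1$ iterated commutators with $D$. Thus $X'=\sum_{a=0}^{d-1}\pi_a(D)XD^a$ for known polynomials $\pi_a$, and a product with $X'$ takes $d$ products with $X$. The diagonal blocks of $\varphi(G)$ are $\varphi(cD)$. Its lower left block is $[X',\varphi(cD)]/c$ if $c\ne0$, and $\varphi'(0)[X',D]$ if $c=0$. This proves the claim. In total we use at most $2md+1\le n/3$ products.

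For a deterministic algorithm, run the simulation with $X=0$, and let $P$ project onto the orthogonal complement of its inputs. Then $X=\theta P$ gives the same answers, whereas
$$\|\operatorname{diag}(\theta P)v_1\|\ge\theta\operatorname{tr}(P)/n\ge2\theta/3 .$$
Hence $\epsilon\ge\theta/9\ge10^{-3}\beta/(md)$ on one of the two problems.

For a randomized algorithm, take $X=\theta V$ with $V$ Haar distributed. Let $P$ and $P'$ project onto the spaces $W^\perp$ and $(VW)^\perp$ of Lemma 6.3. The conditional variance of $V_{ll}$ is $P_{ll}P'_{ll}/\operatorname{tr}P$. Since $P_{ll}P'_{ll}\ge P_{ll}+P'_{ll}-1$ and $\operatorname{tr}P=\operatorname{tr}P'\ge2n/3$, these variances sum to at least $\frac12$. Therefore $3\epsilon\ge\theta/\sqrt{2n}$ in the worst case, which gives $\epsilon\ge10^{-3}\beta(md)^{-3/2}$. ∎

## 7 Conclusion and Future Work

We have determined, up to constant factors, the worst-case accuracy obtainable from frozen Jacobians on the class $\mathcal F(L,\beta)$. A deterministic algorithm must either spend a number of operations proportional to $L$, as the refinement in the PBSR algorithm does, or accept the first order rate of the Exp algorithm. Within this model, the second order estimate of [1] cannot be made independent of the stiffness. Random switching raises the order to the optimal $3/2$ for one additional exponential. The averaged formula (4.2) leaves the model and has second order uniformly in $L$, using only the Jacobians that the PBS formula already evaluates.

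Several questions remain open. We do not know whether the exponent $1/4$ in Theorem 5.3 is sharp, since our upper bounds make no use of the Hermitian structure. We also do not know whether the bounds of Theorem 5.1 for large $\beta$ hold for the extended operations of Theorem 5.4. Finally, our hard problems have dimension growing with $m$ and are not derived from biochemical networks, whose structure may allow better rates. We have not tested (4.1) and (4.2) numerically, and the PKA and CaMKII models of [1] would be natural first cases.
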